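\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}_\mu}\nolimits}
\newcommand{\Ent}{\mathop{\mathbf{Ent}_\mu}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lz}{\preccurlyeq_{LZ}}
\newcommand{\cx}{\preccurlyeq_{cx}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{Lift zonoid order and the measure of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a probability measure on $\R^d$ which has a logarithmic gradient. Assume that the law of this gradient is dominated by the standard Gaussian measure $\gamma$ in the lift zonoid order or, more generally, that $\mu$ satisfies the inverse log-Sobolev inequality with the Gaussian constant. We prove that
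$\sup_h\mu(A+h)\le\sup_h\gamma(CA+h)$
for every convex set $A$, where $C$ is a universal constant. No symmetry, independence or curvature assumption is made on $\mu$. For domination in the convex order, the best universal constant lies between $\sqrt e$ and $20$. We deduce a Gaussian bound for small ball probabilities under the shift inequality in a separable Banach space, and a finite sample minimax bound for all bowl-shaped losses in models with sub-Gaussian score.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{shift inequality} says that translations change the measure of a set no faster than they do in the Gaussian case. Bobkov \cite{Bo} described the product measures which satisfy it, and Barthe, Cordero-Erausquin and Fradelizi \cite{BCF} related it to the \emph{inverse log-Sobolev inequality}. Kulik and Tymoshkevych \cite{KT} recognized it as an order relation: it holds for $\mu$ exactly when the law of the logarithmic gradient of $\mu$ lies below a Gaussian measure in the \emph{lift zonoid order}.

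We ask whether this ordering of the logarithmic gradients forces an opposite ordering of the measures themselves. Must $\mu$ give less mass to every convex set than a Gaussian measure does? On the line this follows at once from the shift inequality. In $\R^d$ the hypothesis controls only the one-dimensional projections of the logarithmic gradient, and only in the mean. The conclusion concerns convex sets of every shape and size. For small sets it contains pointwise bounds on the densities of all marginals of $\mu$, and for large sets it contains lower bounds on the tails of all norms.

We show that the answer is positive after a dilation by a universal factor, and that some dilation is necessary. The closest earlier results either need symmetry together with independence or a curvature bound, or compare only expectations; they are discussed after Theorem \ref{t2}, which is our main result. Section \ref{s3} gives two applications which use the independence of the constant from the dimension. The examples in Section \ref{s4} show the scope of the theorem and the role of its assumptions.

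\section{Order conditions on the logarithmic gradient and a Gaussian bound for convex sets}\label{s2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm in $\R^d$. Put $\gamma_c=\mathcal N(0,c^2I)$ and $\gamma=\gamma_1$. The letter $G$ always stands for a random vector with law $\gamma$, and $\Phi$ is the standard normal distribution function. Integration against a probability measure $\mu$ is denoted by $\E$, and $\Ent f=\E (f\log f)-\E f\log\E f$. The \emph{concentration function} of $\mu$ is
$$
Q_\mu(A)=\sup_{h\in\R^d}\mu(A+h).
$$

A $\mu$-integrable vector field $v_\mu$ is the \emph{logarithmic gradient} of $\mu$ if
\begin{equation}\label{IBP}
\E\nabla f=-\E (fv_\mu)
\end{equation}
for all smooth compactly supported $f$. In this case $\mu$ has a density $p$ and $v_\mu=\nabla p/p$. By a cut-off, (\ref{IBP}) extends to bounded smooth $f$ with bounded gradient. Let $\nu_\mu=\mu\circ v_\mu^{-1}$.

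For probability measures with finite first moments, $\nu\cx\nu'$ means that $\int u\,d\nu\le\int u\,d\nu'$ for all convex $u:\R^d\to\R$. The lift zonoid of $\nu$ consists of the points $(\int g\,d\nu,\int xg(x)\,\nu(dx))$ with Borel $g:\R^d\to[0,1]$, and $\nu\lz\nu'$ means inclusion of the lift zonoids. This is equivalent to the convex order between all one-dimensional projections \cite[Section 5]{KM}. For $c>0$ we consider three conditions.
\begin{itemize}
\item[] \textbf{CX}$(c)$. \ $\nu_\mu\cx\gamma_c$.
\item[] \textbf{LZ}$(c)$. \ $\nu_\mu\lz\gamma_c$.
\item[] \textbf{ILS}$(c)$. \ The inverse log-Sobolev inequality
$$
\|\E\nabla f\|^2\le 2c^2\,\Ent f\;\E f
$$
holds for all smooth compactly supported $f\ge0$.
\end{itemize}
The known relations between them are collected in the next statement.

\begin{theorem}[\cite{Bo,BCF,KT,vH}]\label{t1}
Let $\mu$ have a logarithmic gradient.

I. \textbf{CX}$(c)$ implies \textbf{LZ}$(c)$, which implies \textbf{ILS}$(c)$. Condition \textbf{LZ}$(c)$ is equivalent to the shift inequality
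\begin{equation}\label{shift}
\mu(A+h)\le\Phi\big(\Phi^{-1}(\mu(A))+c\|h\|\big),\qquad A\in\mathcal B(\R^d),\ h\in\R^d,
\end{equation}
and \textbf{ILS}$(c)$ is equivalent to
\begin{equation}\label{SG}
\E e^{(h,v_\mu)}\le e^{c^2\|h\|^2/2},\qquad h\in\R^d.
\end{equation}

II. There is a universal constant $\kappa$ such that \textbf{ILS}$(c)$ implies \textbf{CX}$(\kappa c)$.
\end{theorem}

For the assertions on \textbf{LZ}$(c)$, see \cite[Theorem 2]{KT} with the identity weight. The equivalence with (\ref{SG}) is the usual duality between entropy and the Laplace transform. Indeed, by (\ref{IBP}) and approximation, \textbf{ILS}$(c)$ means that $\|\E fv_\mu\|\le c\sqrt{2\Ent f}$ for all bounded Borel $f\ge0$ with $\E f=1$. Taking $f=M_n^{-1}e^{\min\{(h,v_\mu),n\}}$, with $M_n$ the normalizing constant, we get
$$
\log M_n\le c\|h\|\sqrt{2\Ent f}-\Ent f\le c^2\|h\|^2/2,
$$
and (\ref{SG}) follows as $n\to\infty$. The converse follows from the inequality $(h,\E fv_\mu)\le\Ent f+\log\E e^{(h,v_\mu)}$.

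Statement II is van Handel's form of Talagrand's sub-Gaussian comparison theorem, whose proof uses an idea of J.~Liu. It says that a centered random vector $Y$ with $P(|(h,Y)|>t)\le2e^{-t^2/2}$ for all unit vectors $h$ and all $t\geq0$ is dominated by $\kappa G$ in the convex order \cite[Theorem 1.1]{vH}. By (\ref{SG}), this applies to $v_\mu/c$. Explicit constants for this comparison can be found in \cite{MMSE}.

We can now state the main result.

\begin{theorem}\label{t2}
Let $\mu$ be a probability measure on $\R^d$, $d\geq1$, which has a logarithmic gradient, and let $A\subset\R^d$ be convex.

I. If \textbf{CX}$(c)$ holds, then
\begin{equation}\label{main1}
Q_\mu(A)\le Q_\gamma(20cA).
\end{equation}

II. If \textbf{ILS}$(c)$ holds, in particular if \textbf{LZ}$(c)$ holds, then
\begin{equation}\label{main2}
Q_\mu(A)\le Q_\gamma(CcA),
\end{equation}
where $C=20\kappa$ is a universal constant.
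\end{theorem}

The letter $C$ keeps this meaning below.

\begin{rem}\label{r1}
If $A=-A$, then $Q_\gamma(A)=\gamma(A)$ by Anderson's inequality \cite{An}. Hence under \textbf{ILS}$(c)$, for $X\sim\mu$ and every seminorm $N$,
\begin{equation}\label{norms}
P\big(N(X-h)\le t\big)\le P\big(N(G)\le Cct\big),\qquad t>0,\ h\in\R^d.
\end{equation}
Thus every Gaussian upper bound for small ball probabilities, and every Gaussian lower bound for tails, passes to $\mu$ with a change of the radius only. Taking for $A$ a cylinder over a small ball, we also see that the projection of $\mu$ on any $k$-dimensional subspace has density at most $(Cc/\sqrt{2\pi})^k$.
\end{rem}

\begin{rem}
The measure $\mu=\gamma_{1/c}$ has $\nu_\mu=\gamma_c$ and $Q_\mu(A)=Q_\gamma(cA)$. For $d=1$ it is extremal under \textbf{LZ}$(c)$, since by (\ref{shift}) the function $x\mapsto\Phi^{-1}(\mu((-\infty,x]))$ is $c$-Lipschitz. This is false already for $d=2$, and the constant $20$ cannot be replaced by a number less than $\sqrt e$; see Example \ref{e2}. We do not know the optimal constant.
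\end{rem}

Let us compare Theorem \ref{t2} with earlier work. For symmetric convex $A$, the inequality $\mu(A)\le\gamma(cA)$ is known in two situations. For products of symmetric unimodal measures it reduces to the case $d=1$ by Kanter's theorem \cite{Ka}. For $\mu=e^{-V}dx$ with $V$ even and $\nabla^2V\le c^2I$, it follows from Royen's Gaussian correlation inequality \cite{Ro}. Bounds for marginal densities like the one in Remark \ref{r1} were proved by Rudelson and Vershynin \cite{RV} for independent coordinates with bounded densities. The use of shifts to estimate small ball probabilities goes back to Kuelbs and Li \cite{KL}; their packing argument gives bounds on the logarithmic scale in terms of metric entropy.

Without independence or curvature, the closest result we know is due to Pathak and Zhivotovskiy \cite{PZ}. If $X\sim\mu$ is centered and the relative entropy between $\mu$ and its shift by $h$ is at most $c^2\|h\|^2$ for all $h$, they bound $E\sup_{t\in T}(t,X)$ from below by a universal multiple of $c^{-1}E\sup_{t\in T}(t,G)$. Under curvature bounds, comparisons of expectations go back to Harg\'e \cite{Ha}. For norms, (\ref{norms}) replaces the comparison of means by a comparison of distribution functions. The hypothesis of \cite{PZ} is weaker than ours, and Example \ref{e4} shows that it does not imply (\ref{norms}) with any constant.

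The idea of the proof is to shrink $X\sim\mu$ while adding Gaussian noise, and to follow the concentration function along the way. Shrinking increases it, and noise decreases it. We show that the gain covers the loss up to a multiple of a relative entropy. This entropy can be arbitrarily large, but it is bounded by the gap between the current concentration function and a Gaussian one, on the logarithmic scale. The result is a linear differential inequality, which can be integrated.

We need two lemmas. The first is proved by the Ornstein--Uhlenbeck interpolation familiar from Stein's method. No independence is assumed in it.

\begin{lem}\label{l1}
Let $X,G,Z$ be square integrable random vectors on one probability space, with $G\sim\gamma$. Assume that
\begin{equation}\label{stein}
E\Delta u(X)=E\big(G+Z,\nabla u(X)\big)
\end{equation}
for every smooth $u$ with bounded Hessian. Let $\psi$ be smooth and $0\le\nabla^2\psi\le\beta I$. Then for $0<s<1$
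$$
E\psi(EX+sG)\le E\psi(X)+\frac{\beta s^4}{2(1-s)}E\|Z\|^2 .
$$
\end{lem}

{\it Proof.} Translating $X$ and $\psi$, we may assume that $EX=0$. Linear functions $u$ in (\ref{stein}) give $EZ=0$. Put $\bar\psi=E\psi(sG)$ and
$$
u_t(x)=E\psi\big(e^{-t}x+s\sqrt{1-e^{-2t}}\,G\big),\qquad t\ge0 .
$$
Then
$$
\partial_tu_t=s^2\Delta u_t-(x,\nabla u_t),\qquad Eu_t(sG)=\bar\psi,\qquad 0\le\nabla^2u_t\le\beta e^{-2t}I .
$$
By Jensen's inequality and Taylor's formula, every centered random vector $Y$ satisfies
\begin{equation}\label{taylor}
u_t(0)\le Eu_t(Y)\le u_t(0)+\frac\beta2e^{-2t}E\|Y\|^2 .
\end{equation}
Taking $Y=sG$ and $Y=X$, we find that $u_t(0)\le\bar\psi$ and that $D(t)=Eu_t(X)-\bar\psi$ is $O(e^{-2t})$. By (\ref{stein}) and the convexity of $u_t$,
$$
D'(t)=E\big(s^2(G+Z)-X,\nabla u_t(X)\big)\le Eu_t\big(s^2(G+Z)\big)-Eu_t(X).
$$
Differentiation under the expectation is legitimate because $\partial_tu_t$ grows at most quadratically in $x$. Let $\delta=\beta s^4E\|Z\|^2/(2(1-s))$. Convexity and (\ref{taylor}) give
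$$
Eu_t\big(s^2(G+Z)\big)\le sEu_t(sG)+(1-s)Eu_t\Big(\frac{s^2Z}{1-s}\Big)\le\bar\psi+\delta e^{-2t}.
$$
Therefore $(e^tD(t))'\le\delta e^{-t}$. Since $e^tD(t)\to0$ as $t\to\infty$, integration over $(0,\infty)$ yields $-D(0)\le\delta$. \qed

\medskip

The second lemma compares the effect of noise with that of shrinking. It is the only step which uses the order condition.

\begin{lem}\label{l2}
Let $\mu$ satisfy \textbf{CX}$(1)$, and put $w=-v_\mu$. Let $0<r\le1/2$, and let $\psi$ be smooth, with $0\le\nabla^2\psi\le r^{-2}I$ and $\psi(x)\to\infty$ as $\|x\|\to\infty$. Define
$$
\tilde\mu=\frac{e^{-\psi}\mu}{\E e^{-\psi}},\qquad m=\int(x,\nabla\psi)\,d\tilde\mu,\qquad H=\int\log\frac{d\tilde\mu}{d\mu}\,d\tilde\mu,
$$
and assume that $\int\nabla\psi\,d\tilde\mu=0$. Then $m\ge0$ and
\begin{equation}\label{key}
r\int(w,\nabla\psi)\,d\tilde\mu\le3m+\sqrt{2mH}+4r^2H .
\end{equation}
\end{lem}

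{\it Proof.} The function $e^{-\psi}$ decays at least exponentially, so $H$ is finite and $\tilde\mu$ has all moments. Let $X\sim\tilde\mu$. For any $x,x'$ we have $\nabla\psi(x)-\nabla\psi(x')=M(x-x')$ with a symmetric matrix $0\le M\le r^{-2}I$. Hence
$$
r^2\|\nabla\psi(x)-\nabla\psi(x')\|^2\le\big(\nabla\psi(x)-\nabla\psi(x'),x-x'\big).
$$
Integrating against $\tilde\mu\otimes\tilde\mu$ and using $E\nabla\psi(X)=0$, we obtain
\begin{equation}\label{grad}
r^2E\|\nabla\psi(X)\|^2\le m .
\end{equation}

Since $\gamma$ is symmetric, $\mu\circ w^{-1}\cx\gamma$. By Strassen's theorem \cite{St}, there is a Markov kernel $\pi$ such that $\int\pi(x,\cdot)\,\mu(dx)=\gamma$ and $\pi(x,\cdot)$ has mean $w(x)$ for $\mu$-almost all $x$. Given $X$, let $Y$ have law $\pi(X,\cdot)$, so that $E[Y|X]=w(X)$. A Markov kernel does not increase relative entropy, so the entropy of the law of $Y$ relative to $\gamma$ is at most $H$. Talagrand's inequality \cite{Ta} bounds the squared quadratic Wasserstein distance to $\gamma$ by twice the relative entropy. After enlarging the probability space, we thus have $G\sim\gamma$ with
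\begin{equation}\label{T2}
E\|Y-G\|^2\le2H .
\end{equation}

Let $u$ be smooth with bounded Hessian. Applying (\ref{IBP}) to the functions $e^{-\psi}\partial_iu$, we get
$$
E\Delta u(X)=E\big(w(X)+\nabla\psi(X),\nabla u(X)\big)=E\big(Y+\nabla\psi(X),\nabla u(X)\big).
$$
So (\ref{stein}) holds with $Z=Y-G+\nabla\psi(X)$, and $E\|Z\|^2\le4H+2m/r^2$ by (\ref{grad}) and (\ref{T2}). Lemma \ref{l1} with $\beta=r^{-2}$ and $s=r$ gives
$$
E\psi(EX+rG)-E\psi(X)\le r^2E\|Z\|^2\le4r^2H+2m .
$$
By convexity, the left hand side is at least
$$
E\big(\nabla\psi(X),EX+rG-X\big)=rE\big(\nabla\psi(X),G\big)-m .
$$
Hence $rE(\nabla\psi(X),G)\le3m+4r^2H$. Also, (\ref{grad}) and (\ref{T2}) give $rE(\nabla\psi(X),Y-G)\le\sqrt{2mH}$. The sum of these two inequalities is (\ref{key}), because $E[Y|X]=w(X)$. \qed

\medskip

{\it Proof of Theorem \ref{t2}: statement I.} Let $X\sim\mu$. Passing to the law of $cX$, we may assume that $c=1$. The boundary of a convex set is Lebesgue null, hence $\mu$-null, and its interior is either empty or an increasing union of convex bodies. So we may also assume that $A$ is compact with non-empty interior. Put
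$$
\ell(\lambda)=\log Q_\gamma(\lambda A),\qquad\lambda>0 .
$$
This function is non-decreasing, as one sees by translating $A$ to contain the origin. It is also concave: since $\gamma$ is log-concave and $A$ is convex, $\log\gamma(\lambda A+h)$ is jointly concave in $(\lambda,h)$.

For $0<t\le1/2$ put
$$
a=1-t,\qquad\sigma=\frac{t^2}4,\qquad r=\frac\sigma a\le\frac{t^2}2,
$$
and define
$$
g_{t,h}(x)=P(ax+\sigma G\in A+h),\qquad F(t,h)=\E g_{t,h},
$$
$$
\Lambda(t)=\log\sup_hF(t,h).
$$
Thus $F(t,h)=P(aX+\sigma G\in A+h)$ with $X$ and $G$ independent. We have
\begin{equation}\label{sup}
\Lambda(t)\le\log\sup_xg_{t,h}(x)=\ell(4/t^2),
\end{equation}
where the middle term does not depend on $h$.

Since $A$ is compact, each derivative of $g_{t,h}(x)$ in $(t,h,x)$ is bounded in $x$, locally uniformly in $(t,h)$. So $F$ is smooth and positive. Moreover, $F(t,h)\to0$ as $\|h\|\to\infty$, uniformly in $t$. For $t\in[\eps,1/2]$ the supremum over $h$ is therefore attained in a fixed compact set, and $\Lambda$ is Lipschitz on $[\eps,1/2]$.

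Fix $t<1/2$ at which $\Lambda$ is differentiable, and a maximizer $h$ of $F(t,\cdot)$. The function $\Lambda-\log F(\cdot,h)$ is non-negative and vanishes at $t$, so $\Lambda'(t)=\partial_t\log F(t,h)$. Write $g=g_{t,h}=e^{-\psi}$.

We check that Lemma \ref{l2} applies to $\psi$. The function $g$ is the convolution of $\gamma_r$ with the indicator of the convex body $(A+h)/a$. Hence $\psi$ tends to infinity, and it is convex by Pr\'ekopa's theorem \cite{Pr}. The function $g(x)e^{\|x\|^2/(2r^2)}$ is the Laplace transform of a positive measure, hence is log-convex; that is, $\nabla^2\psi\le r^{-2}I$. Finally, $\nabla_hg=-a^{-1}\nabla g$ and $\nabla_hF(t,h)=0$, so $\int\nabla\psi\,d\tilde\mu=0$. Note also that $d\tilde\mu/d\mu=ge^{-\Lambda(t)}$, so that by (\ref{sup})
\begin{equation}\label{H}
H\le\ell(4/t^2)-\Lambda(t).
\end{equation}

The heat equation gives
$$
\partial_tg=\frac{a'}a(x,\nabla g)+\frac{\sigma\sigma'}{a^2}\Delta g=\frac1a\Big(-(x,\nabla g)+\frac{tr}2\Delta g\Big),
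$$
and $\E\Delta g=\E(w,\nabla g)$ by (\ref{IBP}). Using $\nabla g=-g\nabla\psi$ and then (\ref{key}), we obtain
\begin{align*}
a\Lambda'(t)&=m-\frac{tr}2\int(w,\nabla\psi)\,d\tilde\mu\\
&\ge\Big(1-\frac{3t}2\Big)m-\frac t2\sqrt{2mH}-2tr^2H\\
&\ge\frac14\big(\sqrt m-t\sqrt{2H}\big)^2-\frac{t^2}2H-\frac{t^5}2H\ \ge\ -t^2H .
\end{align*}
Since $a\ge1/2$, this and (\ref{H}) show that for almost all $t\in(0,1/2)$
\begin{equation}\label{ode}
\Lambda'(t)\ge-2t^2\big(\ell(4/t^2)-\Lambda(t)\big).
\end{equation}

Fix $\eps\in(0,1/2)$ and put $\omega(t)=\exp(-\frac23(t^3-\eps^3))$. Then (\ref{ode}) reads $(\omega\Lambda)'\ge-2t^2\omega\,\ell(4/t^2)$. We integrate this over $[\eps,1/2]$ and use the bound $\Lambda(1/2)\le\ell(16)$ from (\ref{sup}):
$$
\Lambda(\eps)\le\omega(1/2)\,\ell(16)+\int_\eps^{1/2}2t^2\omega(t)\,\ell(4/t^2)\,dt .
$$
The right hand side is an average of values of $\ell$, because $2t^2\omega=-\omega'$ and $\omega(\eps)=1$. The corresponding average of the arguments is
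$$
16\,\omega(1/2)+\int_\eps^{1/2}8\,\omega(t)\,dt\le20 .
$$
Since $\ell$ is concave and non-decreasing, $\Lambda(\eps)\le\ell(20)$. Finally, $\mu$ does not charge the boundary of $A+h$, so for every $h$
$$
\mu(A+h)=\lim_{\eps\to0}F(\eps,h)\le Q_\gamma(20A). \eqno\qed
$$

{\it Proof of Theorem \ref{t2}: statement II.} By Theorem \ref{t1}, the measure $\mu$ satisfies \textbf{CX}$(\kappa c)$, and statement I applies. \qed

\section{Small balls in Banach spaces and minimax bounds}\label{s3}

A Gaussian measure on a Banach space satisfies the shift inequality along its Cameron--Martin space. The next theorem shows that, up to a universal dilation, no measure with this property gives more mass to a closed symmetric convex set. The existence of the Gaussian measure need not be assumed.

\begin{theorem}\label{t3}
Let a separable Hilbert space $\cH$ be continuously and densely embedded in a separable Banach space $B$. Let a Borel probability measure $\mu$ on $B$ satisfy, for some $c>0$,
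$$
\mu(A+h)\le\Phi\big(\Phi^{-1}(\mu(A))+c\|h\|_{\cH}\big),\qquad A\in\mathcal B(B),\ h\in\cH .
$$
Then $\cH$ is the Cameron--Martin space of a centered Gaussian measure $\gamma_{\cH}$ on $B$, and
$$
\mu(A+x)\le\gamma_{\cH}(CcA)
$$
for every $x\in B$ and every closed convex set $A=-A$.
\end{theorem}

{\it Proof of Theorem \ref{t3}.} First we note that (\ref{main2}) holds for every probability measure $\lambda$ on $\R^n$ which satisfies (\ref{shift}). Indeed, $p\mapsto\Phi(\Phi^{-1}(p)+s)$ is concave for $s\ge0$, so $\lambda*\gamma_\eps$ satisfies (\ref{shift}) too. This measure has a logarithmic gradient, and Theorems \ref{t1} and \ref{t2} apply to it. By (\ref{shift}), $|\lambda(A+h)-\lambda(A)|\le c\|h\|$ for all Borel $A$. Hence $\lambda*\gamma_\eps\to\lambda$ in total variation, and (\ref{main2}) passes to the limit.

Identify $B^*$ with a subspace of $\cH$. Consider the maps $T=(\xi_1,\dots,\xi_n):B\to\R^n$ with $\xi_i\in B^*$ orthonormal in $\cH$. Every continuous linear map of finite rank on $B$ factors through such a $T$. Each $y\in\R^n$ equals $Th$ for some $h\in\cH$ with $\|h\|_\cH=\|y\|$, so $\mu\circ T^{-1}$ satisfies (\ref{shift}). Consequently, for every closed symmetric convex $D\subset\R^n$,
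\begin{equation}\label{cyl}
\mu(T^{-1}D+x)\le\gamma(CcD),\qquad x\in B .
\end{equation}

Given $\eps>0$, choose a compact symmetric convex set $S\subset B$ with $\mu(S)\ge1-\eps$. By (\ref{cyl}), $\gamma(T(CcS))\ge1-\eps$ for all $T$. Prokhorov's criterion \cite{Sch} states that a cylindrical probability measure is Radon if, for each $\eps$, there is a compact set all of whose finite-dimensional images have measure at least $1-\eps$. Thus the canonical Gaussian cylindrical measure of $\cH$ extends to a measure $\gamma_\cH$ on $B$, and $\gamma_\cH\circ T^{-1}=\gamma$.

A non-empty closed symmetric convex set $A\subset B$ is an intersection of countably many slabs $\{|\xi|\le1\}$, $\xi\in B^*$. Let $A_n$ be the intersection of the first $n$ of them. By (\ref{cyl}), $\mu(A+x)\le\gamma_\cH(CcA_n)$, and the right hand side decreases to $\gamma_\cH(CcA)$. \qed

\medskip

The second application is statistical. A Borel function $L:\R^d\to[0,\infty)$ is \emph{bowl-shaped} if its sublevel sets are convex and symmetric. The H\'ajek--Le Cam theorem \cite[Chapter 8]{vdV} gives a Gaussian lower bound for the minimax risk with such a loss, for fixed $d$ and as the sample size tends to infinity. If the score is sub-Gaussian, a bound of the same form holds for every sample size and dimension. It covers non-convex losses, such as the indicator that a symmetric convex confidence region misses the parameter.

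\begin{prop}\label{p1}
Let $q_\theta(y)$, $\theta\in\R^d$, be positive probability densities with respect to a $\sigma$-finite measure, jointly measurable and of class $C^1$ in $\theta$. Assume that
$$
E_\theta e^{(h,\nabla_\theta\log q_\theta)}\le e^{c^2\|h\|^2/2},\qquad\theta,h\in\R^d .
$$
Then for every estimator $\hat\theta$ based on $n$ independent observations and every bowl-shaped $L$,
$$
\sup_{\theta\in\R^d}E_\theta L(\hat\theta-\theta)\ge EL\Big(\frac G{Cc\sqrt n}\Big).
$$
\end{prop}

{\it Proof of Proposition \ref{p1}.} We start as in the proof of the van Trees inequality \cite{GL}. Let $\theta\sim\gamma_\tau$, let $Y_1,\dots,Y_n$ be the observations, and put
$$
S=-\frac\theta{\tau^2}+\sum_{i=1}^n\nabla_\theta\log q_\theta(Y_i),\qquad c_\tau^2=nc^2+\tau^{-2}.
$$
Conditioning on $\theta$ gives $Ee^{(h,S)}\le e^{c_\tau^2\|h\|^2/2}$. For smooth compactly supported $f$, integration by parts in $\theta$ gives
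$E\nabla f(\theta-\hat\theta)=-Ef(\theta-\hat\theta)S$.
So the law of $\theta-\hat\theta$ has the logarithmic gradient $E[S\,|\,\theta-\hat\theta]$, which satisfies (\ref{SG}) with the constant $c_\tau$ by Jensen's inequality. Applying Theorem \ref{t2} to the sets $A_u=\{L\le u\}$, we get
$$
\sup_\theta E_\theta L(\hat\theta-\theta)\ge EL(\theta-\hat\theta)\ge\int_0^\infty\big(1-\gamma(Cc_\tau A_u)\big)\,du .
$$
As $\tau\to\infty$, the value $\gamma(Cc_\tau A_u)$ decreases to $\gamma(Cc\sqrt nA_u)$, because convex sets have null boundaries. Monotone convergence finishes the proof. \qed

\section{Examples}\label{s4}

\begin{ex}\label{e1}
Let $\mu=e^{-V}dx$ be a probability measure, where $V$ is Lipschitz and $|\partial_iV|\le c$ for each $i$. Here are two cases in which Theorem \ref{t2} applies, although the coordinates may be dependent and the Hessian of $V$ may be unbounded from both sides.

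Suppose first that $V$ is even in each coordinate. Then $\nu_\mu$ is invariant under changes of signs and is supported in $[-c,c]^d$. By the contraction principle, it is dominated in the convex order by the uniform law on $\{-c,c\}^d$, which is the law of $c\sqrt{\pi/2}\,E[G\,|\,\mathrm{sign}\,G]$. So \textbf{CX}$(c\sqrt{\pi/2})$ holds, and $Q_\mu(A)\le Q_\gamma(26cA)$ for all convex $A$.

Suppose instead that $V=\sum_iU_i(x_i)+\sum_{i\sim j}U_{ij}(x_i,x_j)$, where $i\sim j$ are the edges of a graph with chromatic number $\chi$. Fix a colour class and condition on the coordinates outside it. The variables $\partial_iV$, with $i$ in this class, are then independent, centered and bounded by $c$. Hoeffding's lemma, followed by H\"older's inequality over the classes, gives (\ref{SG}) with the constant $c\sqrt\chi$. Hence $Q_\mu(A)\le Q_\gamma(Cc\sqrt\chi A)$ for all convex $A$, with no assumption on the decay of correlations.
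\end{ex}

\begin{ex}\label{e2}
A dilation is necessary in Theorem \ref{t2}. Let $b=E\|G\|$, and let $\mu$ have density $p(x)=p(0)e^{-b\|x\|}$. Then $\nu_\mu$ is uniform on the sphere of radius $b$. This is the law of the conditional expectation of $G$ given $G/\|G\|$, so \textbf{CX}$(1)$ holds. If $Q_\mu(A)\le Q_\gamma(\lambda A)$ for all small balls $A$, then
$$
\lambda^d\ge(2\pi)^{d/2}p(0)=\frac{2^{d/2}\,b^d\,\Gamma(d/2+1)}{d!}.
$$
For $d=2$ the right hand side equals $\pi/2$. Since $b\sim\sqrt d$, Stirling's formula shows that its $d$-th root tends to $\sqrt e$ as $d\to\infty$.
\end{ex}

\begin{ex}\label{e3}
The convexity of $A$ cannot be dropped. Let $\mu$ have density proportional to $\exp(-2\sqrt d\,|\|x\|-\sqrt d|)$. Then $\nu_\mu$ is uniform on the sphere of radius $2\sqrt d$. As $E\|G\|\ge\sqrt{2d/\pi}$, condition \textbf{CX}$(3)$ holds. Under $\mu$, the variable $\sqrt d(\|x\|-\sqrt d)$ has density proportional to $(1+u/d)_+^{d-1}e^{-2|u|}$. This expression is at most $e^{-|u|}$ and tends to $e^{u-2|u|}$. So the $\mu$-measure of the shell
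$$
A=\big\{x:\ \big|\|x\|-\sqrt d\big|\le d^{-1/2}\big\}
$$
has a positive limit as $d\to\infty$. On the other hand, if $G\in\lambda A+h$, then $\|G-h\|^2$ lies in a fixed interval of length $4\lambda^2$. This variable is the sum of a $\chi^2_{d-1}$ variable and an independent one, so its density is $O(d^{-1/2})$ uniformly in $h$. Hence $Q_\gamma(\lambda A)\to0$ for every fixed $\lambda$.
\end{ex}

\begin{ex}\label{e4}
Finally, we consider three ways of relaxing the hypothesis on $\mu$. Each of them makes (\ref{main2}) false for every constant, already in a fixed dimension.

\textbf{I.} \emph{Heavier tails of the logarithmic gradient.} Let $d=1$ and $q>2$, and let $\mu$ have density proportional to $e^{-|x|^q}$. Then $\E\exp(\eps|v_\mu|^{q/(q-1)})<\infty$ for small $\eps$, and the exponent $q/(q-1)$ can be arbitrarily close to $2$. The tails of $\mu$ are lighter than those of any Gaussian measure, so (\ref{main2}) fails for long intervals.

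\textbf{II.} \emph{Entropy of shifts.} Let $d\ge3$ and $0<\alpha<d-2$, and let $\mu$ have density $p$ proportional to $\|x\|^{-\alpha}e^{-\|x\|^2/2}$. Since $p(x)\to\infty$ as $x\to0$, inequality (\ref{main2}) fails for small balls. Under $\mu$ the variable $\|x\|^2$ has the law $\chi^2_{d-\alpha}$. Using $\log(1+z)\le z$ and the symmetry of $\mu$, we get
$$
\E\log\frac{p(x)}{p(x+h)}=\frac{\|h\|^2}2+\frac\alpha2\E\log\frac{\|x+h\|^2}{\|x\|^2}\le\frac{\|h\|^2}2\Big(1+\frac\alpha{d-\alpha-2}\Big).
$$
So $\mu$ satisfies the hypothesis of \cite{PZ}, with a constant which tends to the Gaussian one as $\alpha\to0$.

\textbf{III.} \emph{Weights.} In \cite[Theorem 2]{KT} the logarithmic gradient is replaced by the $\mu$-divergence $v$ of a matrix weight $K$, defined by $\E K\nabla f=\E fv$, and the order condition becomes $\mu\circ v^{-1}\lz\gamma_c$. Take $\mu$ as in \textbf{II} and
$$
K(x)=I-\frac\alpha{d-1}\Big(I-\frac{x\otimes x}{\|x\|^2}\Big),\qquad x\ne0 .
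$$
Then $\mathrm{div}(pK)=\nabla p+\alpha p\,x/\|x\|^2=-xp$. There is no contribution from the origin, because $\|x\|^{d-1}p(x)\to0$ there. Thus $v(x)=x$ and $\mu\circ v^{-1}=\mu$. Spherical means of a convex function are non-decreasing in the radius, and $\chi^2_{d-\alpha}$ is stochastically smaller than $\chi^2_d$. Hence $\mu\circ v^{-1}\cx\gamma$. So the weighted order condition does not imply (\ref{main2}), even for a measurable weight which is uniformly as close to the identity as we wish.
\end{ex}

\begin{thebibliography}{99}

\bibitem{An} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. \textbf{6} (1955), 170--176.

\bibitem{BCF} F. Barthe, D. Cordero-Erausquin, M. Fradelizi, \emph{Shift inequalities of Gaussian type and norms of barycentres}, Studia Math. \textbf{146} (2001), 245--259.

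\bibitem{Bo} S. G. Bobkov, \emph{The size of singular component and shift inequalities}, Ann. Probab. \textbf{27} (1999), 416--431.

\bibitem{GL} R. D. Gill, B. Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli \textbf{1} (1995), 59--79.

\bibitem{Ha} G. Harg\'e, \emph{A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces}, Probab. Theory Related Fields \textbf{130} (2004), 415--440.

\bibitem{MMSE} \emph{Integrated minimum mean-square error and entropic optimal transport}, preprint, arXiv:2612.49174.

\bibitem{Ka} M. Kanter, \emph{Unimodality and dominance for symmetric random vectors}, Trans. Amer. Math. Soc. \textbf{229} (1977), 65--85.

\bibitem{KM} G. Koshevoy, K. Mosler, \emph{Lift zonoids, random convex hulls and the variability of random vectors}, Bernoulli \textbf{4} (1998), 377--399.

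\bibitem{KL} J. Kuelbs, W. V. Li, \emph{Metric entropy and the small ball problem for Gaussian measures}, J. Funct. Anal. \textbf{116} (1993), 133--157.

\bibitem{KT} A. M. Kulik, T. D. Tymoshkevych, \emph{Lift zonoid order and functional inequalities}, arXiv:1308.2320.

\bibitem{PZ} R. Pathak, N. Zhivotovskiy, \emph{A remark on the majorizing measures theorem for general processes}, arXiv:2606.03973.

\bibitem{Pr} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{Ro} T. Royen, \emph{A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. \textbf{48} (2014), 139--145.

\bibitem{RV} M. Rudelson, R. Vershynin, \emph{Small ball probabilities for linear images of high-dimensional distributions}, Int. Math. Res. Not. (2015), no. 19, 9594--9617.

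\bibitem{Sch} L. Schwartz, \emph{Radon Measures on Arbitrary Topological Spaces and Cylindrical Measures}, Oxford University Press, 1973.

\bibitem{St} V. Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. \textbf{36} (1965), 423--439.

\bibitem{Ta} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{vH} R. van Handel, \emph{On the subgaussian comparison theorem}, arXiv:2512.18588.

\end{thebibliography}

\end{document}
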